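# Invariant Structural Liftings Can Need Quadratically Many Messages per Clique to Match WL on Attributed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing messages between a clique and its nodes takes time linear in the clique size, while passing them along its edges takes quadratic time. Vialle et al. built scalable networks on the first scheme and conjectured that it retains the expressivity of the Weisfeiler–Leman (WL) test. We prove that, on graphs with node features, this saving is incompatible with WL expressivity in the worst case. Our bounds cover every lifting that is built without looking at the features and never separates isomorphic inputs. Its cells, labels, depth and message length are unrestricted.

We construct graphs whose maximal cliques $\sigma$ are arbitrarily large and pairwise share at most two nodes, on which such a lifting needs $\Omega(\sum_\sigma|\sigma|^2)$ incidences to match one WL iteration. Keeping every edge is therefore optimal on these graphs, up to a constant factor. When each edge lies in at most two maximal cliques and each node in at most $k$, we show that the worst-case cost is $(1/4+o(1))k^2$ incidences per node. The graphs attaining it require $\Omega(N^{10/9})$ incidences, where $N$ is the size of their maximal clique complex. The conjecture itself already fails on eight nodes without features.

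## 1 Introduction

Message-passing graph neural networks (GNNs) with injective aggregation have the distinguishing power of the WL test [2, 3]. Topological models first *lift* the graph to a complex and then pass messages between cells [4]. A lifting that keeps all edges loses none of the power of WL, but it also pays for every edge.

Vialle, Einizade, Malliaros and Giraldo [1] proposed to drop the edges. Their *maximal clique complex* contains only the nodes and the set $\mathcal X$ of maximal cliques. On it, their simplified cellular test (sCWL) uses $\sum_{\sigma\in\mathcal X}|\sigma|$ incidences, whereas the earlier cellular networks exchange on the order of $\sum_{\sigma\in\mathcal X}|\sigma|^2$ messages. For large cliques with small overlaps, the complex is much smaller than the graph itself.

They conjecture that this test is at least as expressive as WL, and establish this when each edge lies in exactly one maximal clique [1, Remark 2 and Appendix C]. For an unconditional guarantee, their factored test (fCWL) puts all the edges back.

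This leaves two questions: (*i*) *can some other structure guarantee WL expressivity at the cost of the maximal clique complex*, and (*ii*) *if not, what is the smallest possible cost?*

A counterexample to the conjecture does not settle the first question. One could still add virtual nodes, several levels of cells, or structural encodings. We therefore allow an arbitrary labeled structure on top of the nodes. We require only that it does not depend on the features and that its test never separates isomorphic inputs. The answer is negative even then, as soon as an edge may lie in two maximal cliques. For the second question, we give matching upper and lower bounds.

Our contributions, for such liftings of graphs with node features, are:

- We prove a lower bound of $\frac1{350}\sum_\sigma|\sigma|^2$ incidences on a family of graphs whose maximal cliques are large and pairwise share at most two nodes. On this family, fCWL is optimal up to a constant factor (Theorem 1).
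- For graphs with at most two maximal cliques per edge and $k$ per node, we determine the worst-case cost as $(1/4+o(1))k^2$ incidences per node. This gives a polynomial separation from the size of the maximal clique complex (Theorem 2 and Corollary 1).
- When the cliques of maximum size cover all edges, with $k$ of them per node, we show that the cost per node can be exponential in $k$ (Theorem 3).

## 2 Related Work

Many higher-order models amount to ordinary message passing on a transformed graph [5, 6]. We adopt this view and ask how small the transformed graph can be. The closest work is [1], which supplies the upper bound and the conjecture above. Aamand et al. [7] prove lower bounds on the communication and the number of ReLU units needed to simulate WL. We leave message length and computation unbounded, and count the connections.

Compressed representations speed up many graph computations. Examples are biclique partitions [8] and shared partial aggregates in GNNs [9]. Ullah and Pothen [10] recently gave algorithms for graph search, approximate matching and coloring whose running time is nearly linear in the size of a clique cover. Our results show that invariant message passing cannot do the same for WL.

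Our method follows the study of symmetric circuits, where a small circuit forces its gates to have large stabilizers [11]. Lemma 1 is an analogue of the reduction to rigid circuits used there. He and Rossman [12] use the minimal index of a proper subgroup to bound the size of symmetric formulas, and we use the same parameter. We certify indistinguishability by a common equitable partition [13]. The graphs in Theorems 1 and 2 are subgraphs of the classical bilinear forms graphs [14, Section 9.5]. Our contribution is to choose subgraphs with few, weakly overlapping maximal cliques, together with features that no small lifting can tell apart.

## 3 Preliminaries

**Notation.** A graph $G=(\mathcal V,\mathcal E)$ is finite and simple, has $n$ nodes, and has maximal cliques $\mathcal X$. We write

$$N_1=\sum_{\sigma\in\mathcal X}|\sigma|,\qquad N_2=\sum_{\sigma\in\mathcal X}|\sigma|^2 .$$

Node features are maps $\mathbf x:\mathcal V\to\mathbb N$.

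**WL test.** The test starts from the colors $\mathbf x$ and repeatedly hashes the color of each node with the multiset of colors of its neighbors. It *separates* two inputs if their color histograms differ at some iteration. All hash functions are injective.

**Definition 1 (Lift).** A *lift* of $G$ is a finite directed graph $X$, possibly with loops, whose vertices are called *cells* and include the nodes of $G$. Cells and arcs carry arbitrary labels. The size $\|X\|$ is the number of arcs, also called incidences.

**Definition 2 (Test on a lift).** Given features $\mathbf x$, the cells of $X$ are colored as follows.

- *Initialization:* $c^0_\sigma$ consists of the label of $\sigma$ and, if $\sigma$ is a node, its feature.
- *Color refinement:* $c^{t+1}_\sigma$ hashes $c^t_\sigma$ with two multisets, one for incoming arcs and one for outgoing arcs. Each arc contributes its label and the color $c^t$ of its other end.
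- *Comparison:* $X$ *separates* $\mathbf x$ and $\mathbf x'$ if their color histograms differ at some iteration.

By the usual induction [2, 3], this test bounds every message-passing network on $X$ with permutation-invariant aggregation and readout, whatever its depth or width.

**Definition 3 (Cost of WL expressivity).** A lift is *sound* if it never separates $\mathbf x$ from $\mathbf x\circ\gamma$ for $\gamma\in\operatorname{Aut}(G)$. It is *WL-complete* if it separates $\mathbf x$ and $\mathbf x'$ whenever WL separates $(G,\mathbf x)$ and $(G,\mathbf x')$. We write $\lambda(G)$ for the minimum size of a sound, WL-complete lift of $G$.

Every construction that commutes with renaming the nodes gives sound lifts. The sCWL test is Definition 2 with an arc for each boundary incidence, and it has the same power as the full cellular test CWL [1, Theorem 2]. For the maximal clique complex, this lift joins each node to its maximal cliques and has size $N_1$. The fCWL test adds two arcs per edge and is WL-complete [1, Theorem 3]. Hence

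$$\lambda(G)\le N_1+2|\mathcal E|\le N_2. \tag{1}$$

**Remark 1.** Both of our assumptions are needed for a lower bound in this model. Without soundness, numbering the nodes gives a WL-complete lift with no arcs. A lift that sees the features could store the final WL colors in its labels. The second trick also explains why the lower bounds need features.

Proofs are deferred to Appendix A.

## 4 The Cost of WL Expressivity

### 4.1 A Quadratic Lower Bound

We start with a small example showing that the conjecture of [1] fails.

**Proposition 1.** There are two connected graphs on eight nodes, with $20$ and $18$ edges, that CWL on maximal clique complexes does not distinguish.

The graphs arise from a $4$-cycle by replacing its nodes with cliques of sizes $(2,2,2,2)$ and $(3,1,3,1)$, and joining consecutive cliques completely. They lie within the range of the computer search in [1, Appendix C], which reports no counterexample, but they can be checked by hand.

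In these graphs, a node cannot tell whether it hears from one neighbor twice or from two neighbors once. Our main result shows that resolving such ambiguities can cost as much as keeping all edges, whichever structure is used.

**Theorem 1.** Let $m\ge4$ and $s=2^{2m+1}$. There is a graph $G$ on $s^{\log_2 s}$ nodes with the following properties.

1. Every maximal clique has $s$ nodes, any two share at most two nodes, and every edge lies in at most two of them.
2. There are binary features $\mathbf x,\mathbf x'$ that WL separates in one iteration, but that no sound lift of size less than $N_2/350$ separates.

Consequently,

$$\frac{s}{350}\,N_1=\frac{N_2}{350}\;\le\;\lambda(G)\;\le\;N_1+2|\mathcal E|\;\le\;N_2 .$$

These graphs have large, weakly overlapping cliques, and their maximal clique complex is smaller than their edge set by a factor of order $s$. A sound lift that matches WL keeps at most a constant factor of that saving.

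### 4.2 A Sharp Bound in the Number of Cliques per Node

If each node lies in at most $k$ maximal cliques, then $N_1\le nk$. With at most two cliques per edge, there is a repair whose cost does not depend on the clique sizes.

**Proposition 2.** Suppose every edge of $G$ lies in at most two maximal cliques and every node in at most $k$. Then $\lambda(G)\le nk^2/4+nk$.

The repair adds a cell for each overlap containing an edge. Even its leading constant cannot be improved.

**Theorem 2.** Let $p\ge5$ be prime and $k=2(p^2+1)$. There is a graph on $n=p^{16}$ nodes with the following properties.

1. Every node lies in exactly $k$ maximal cliques and every edge in at most two.
2. There are binary features that WL separates in one iteration, but that no sound lift of size less than $nk^2/4$ separates.

**Corollary 1.** Among graphs with at most two maximal cliques per edge and at most $k$ per node,

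$$\sup_G\ \frac{\lambda(G)}{n}=\Big(\frac14+o(1)\Big)k^2\qquad(k\to\infty).$$

Moreover, the graphs of Theorem 2 satisfy $\lambda(G)=\Theta(N_1^{10/9})$.

**Proof idea.** In both theorems, the nodes are square matrices over a finite field. Two matrices are adjacent if they differ by $uv^\top$, where $u$ or $v$ lies on a fixed quadric. The features mark a hyperplane of matrices.

Soundness lets us assume that the automorphisms of $G$ act on the lift. If the lift is small, every arc then has a large stabilizer. In Theorem 2, this forces each cell adjacent to a node either to remain tied to that node, or to pool nodes symmetrically along a large subspace. Our hyperplanes cut all such subspaces in the same proportion, so pooling erases the difference between the two inputs. Theorem 1 applies this argument in a quotient space and needs an additional orbit count.

### 4.3 Covers by Large Cliques

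The CliqueWalk sampler of [1] keeps only some maximal cliques and favors large ones. A deterministic counterpart keeps the *maximum* cliques, that is, those of largest size. Even when they cover every edge, their number per node controls $\lambda(G)/n$ only exponentially.

**Theorem 3.** For all integers $k>r\ge1$, there is a graph $G$ in which every node lies in exactly $k$ maximum cliques, every edge lies in at least one and at most $r$ of them, and

$$n\binom kr\;\le\;\lambda(G)\;\le\;n\sum_{j=1}^{r}\binom kj .$$

The upper bound holds for every graph with these covering properties.

The two bounds agree asymptotically for fixed $r$. For $r=\lfloor k/2\rfloor$, the cover has size $nk$ while $\lambda(G)\ge n2^k/(k+1)$.

### 4.4 Limitations

Our bounds are worst-case statements about large, highly symmetric graphs, and they do not predict accuracy on benchmarks. In Theorem 1, the gap is linear in the clique size but subpolynomial in $n$. Theorem 2 gives a polynomial gap, but we do not claim that the exponent $10/9$ is optimal. The bounds do not cover rewiring that depends on the features. They also do not cover random lifts that are invariant only in distribution, such as those produced by CliqueWalk.

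## 5 Conclusion

With one maximal clique per edge, node–clique message passing is as expressive as WL. With two, no sound, feature-independent lift of comparable size can offer this guarantee on all graphs with features. The worst-case cost becomes quadratic, both in the clique size and in the number of cliques per node. Within this model, the edge term in the cost of fCWL is necessary in the worst case.

## Appendix A: Proofs

### A.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The two graphs have $4+4\cdot4=20$ and $6+4\cdot3=18$ edges, so WL separates them. In both, the maximal cliques are the four unions of consecutive parts. Each has four nodes, and each node lies in two of them. By induction, at every iteration of sCWL all sixteen nodes share one color and all eight cliques share one color. CWL has the same power as sCWL [1, Theorem 2]. ∎

**Proof of Proposition 2.** Create a cell labeled $+1$ for each maximal clique. Create a cell labeled $-1$ for each intersection of two distinct maximal cliques that has at least two nodes. Join every node to the cells containing it. Automorphisms of $G$ extend to this lift, so it is sound.

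For nodes $u\ne v$, the labels of the cells containing both sum to $1$ if $uv\in\mathcal E$, and to $0$ otherwise. The multiset of colors of the neighbors of $v$ is therefore the signed sum of the color multisets of $F\setminus\{v\}$, over the cells $F\ni v$. By induction, the color of a node at iteration $2t$ determines its WL color at iteration $t$. So the lift is WL-complete.

To bound the size, fix $v$. Link two maximal cliques through $v$ if they share a second node. Suppose $\sigma_1,\sigma_2,\sigma_3$ are pairwise linked, and choose $u_{ij}\in(\sigma_i\cap\sigma_j)\setminus\{v\}$. The set $\{v,u_{12},u_{13},u_{23}\}$ is a clique, so it lies in a maximal clique $\tau$. Since $\tau$ contains the edge $vu_{ij}$, we have $\tau\in\{\sigma_i,\sigma_j\}$ for all three pairs, which is impossible.

The links thus form a triangle-free graph on at most $k$ vertices. By Mantel's theorem there are at most $k^2/4$ of them. Hence $v$ lies in at most $k+k^2/4$ cells. ∎

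### A.2 Two Lemmas on Sound Lifts

Call a lift *symmetric* if the action of $\operatorname{Aut}(G)$ on the nodes extends to a group action on the lift that preserves arcs and labels.

**Lemma 1.** For every sound lift $X$, there is a symmetric lift $\hat X$ with $\|\hat X\|\le\|X\|$ that separates every pair of features separated by $X$.

*Proof.* Fix injective features $\iota$, and let $\mathcal P$ be the stable color partition of $(X,\iota)$. It does not depend on the choice of $\iota$, and each node forms its own class.

The cells of $\hat X$ are the classes of $\mathcal P$. Each is labeled by its size and the common label of its members. If $X$ has an arc from class $C$ to class $C'$, add the arc $(C,C')$, labeled by the multiset of labels of all such arcs. Then $\|\hat X\|\le\|X\|$.

Since $\mathcal P$ is stable, the arcs from $C$ to $C'$ with a given label are spread evenly over $C$ and evenly over $C'$. By induction on $t$, for any features $\mathbf x$, the members of a class have the same color at iteration $t$. That color is determined by the color of the class in $(\hat X,\mathbf x)$, through a rule that does not depend on $\mathbf x$. The color of a class also records its size. So equal histograms on $\hat X$ give equal histograms on $X$.

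Now let $\gamma\in\operatorname{Aut}(G)$, and let $T$ be an iteration at which the partition equals $\mathcal P$. By soundness, $\iota$ and $\iota\circ\gamma^{-1}$ give the same histogram on $X$ at iteration $T+1$. Let $\hat\gamma(C)$ be the class whose color under $\iota\circ\gamma^{-1}$ equals the color of $C$ under $\iota$, at that iteration.

This map is a size-preserving permutation of the classes. A color at iteration $T+1$ determines all earlier colors and the labeled arcs to each color of iteration $T$. Hence $\hat\gamma$ is an automorphism of $\hat X$, and it sends each node $v$ to $\gamma v$.

The test on $(\hat X,\iota)$ gives all cells distinct colors, so an automorphism of $\hat X$ fixing every node is the identity. Thus $\hat\gamma$ is the unique extension of $\gamma$, and $\gamma\mapsto\hat\gamma$ is a homomorphism. ∎

**Setting.** Let $p$ be prime and $Z$ a finite vector space over $\mathbb F_p$. Let $G$ be the Cayley graph on $Z$ with connection set $D=-D\subseteq Z\setminus\{0\}$. Thus $z$ and $z'$ are adjacent when $z-z'\in D$.

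Let a finite group $R$ act linearly on $Z$, preserving $D$ and a subspace $Y$. Assume that $R$ fixes no nonzero vector of $M=Z/Y$. The group $\Gamma=Z\rtimes R$ acts on $G$, acts affinely on $M$, and acts on any symmetric lift $X$.

For a cell or arc $\xi$, let $\Gamma_\xi$ be its stabilizer. Let $H_\xi=\Gamma_\xi\cap Z$, and let $K_\xi$ be the image of $\Gamma_\xi$ in $R$. Then $H_\xi$ is a $K_\xi$-invariant subspace, and the orbit of $\xi$ has size

$$|\Gamma\xi|=\frac{n}{|H_\xi|}\,[R:K_\xi]. \tag{2}$$

We use the following terms.

- A cell $\sigma$ is *centered* if $\Gamma_\sigma$ fixes exactly one point of $M$, called its *center*. In that case $H_\sigma\subseteq Y$. Each node $z$ is centered at $z+Y$.
- An arc is *exposed* if at least one of its ends is centered. Every exposed arc $e$ has $H_e\subseteq Y$.
- A *border cell* is an end of an exposed arc that is not centered.

For a nonzero linear functional $f$ on $Z$, let $\mathbf x_f$ be the indicator of $\ker f$. Every node with feature $1$ has exactly $|D\cap\ker f|$ neighbors with feature $1$. So one WL iteration separates $\mathbf x_f$ and $\mathbf x_{f'}$ whenever

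$$|D\cap\ker f|\ne|D\cap\ker f'|. \tag{3}$$

**Lemma 2.** Let $X$ be symmetric. Suppose that, for every exposed arc $e$, the group $K_e$ contains a normal subgroup $S_e$ of $R$ that fixes no nonzero vector of $M$.

(a) If both ends of an arc are centered, their centers coincide. Every border cell $\tau$ has $H_\tau\not\subseteq Y$.

(b) Let $f,f'$ be nonzero functionals that vanish on $Y$. Suppose that, for every border cell $\tau$, neither vanishes identically on $H_\tau$. Then $X$ does not separate $\mathbf x_f$ and $\mathbf x_{f'}$.

*Proof.* (a) Let $e$ have ends $\sigma$ and $\tau$, with $\sigma$ centered at $c$. The image of $\Gamma_e$ in $M\rtimes R$ fixes $c$ and projects onto $K_e$. It therefore contains

$$S^c=\{(c-gc,\ g):g\in S_e\},$$

whose only fixed point is $c$. Since $\Gamma_e\le\Gamma_\tau$, the center of $\tau$, if it has one, is $c$.

Suppose $H_\tau\subseteq Y$. The image of $\Gamma_\tau$ in $M\rtimes R$ then contains no nontrivial translation, so it projects injectively into $R$. As $S_e$ is normal in $R$, the subgroup $S^c$ is normal in this image. The image therefore preserves the fixed set $\{c\}$ of $S^c$. So $\tau$ is centered and is not a border cell.

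(b) Define the *type* of a cell as its $\Gamma$-orbit, together with the value of $f$ at its center if it is centered. The type determines the initial color. Translations shift centers, so each of the $p$ values occurs equally often in an orbit of centered cells.

Fix an orbit of arcs and a direction. All cells in a given cell orbit have the same number $d$ of these arcs, and the far ends lie in a single cell orbit. There are three cases.

- If the far ends are not centered, they all have the same type.
- If the cell and the far ends are centered, the far ends have the same value as the cell, by (a).
- Otherwise the cell is a border cell $\tau$. Choose $h\in H_\tau$ with $f(h)=1$. Translation by $h$ permutes the $d$ arcs and adds $1$ to the value at each far end. So each value occurs $d/p$ times.

Consequently, the number of cells of each type does not depend on $f$. Neither does the number of arcs, with given label and direction, between a cell of one type and the cells of another. By induction, the color of a cell at each iteration is a function of its type, and this function is the same for $f$ and $f'$. The histograms agree. ∎

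### A.3 The Graphs of Theorems 1 and 2

Let $W$ be a vector space over $\mathbb F_p$. Let $A\subseteq W$ contain at least three vectors, any three of which are linearly independent. Define $G(A)$ as the Cayley graph on $Z=W\otimes W$ with

$$D=\bigcup_{a\in A}\big((a\otimes W)\cup(W\otimes a)\big)\setminus\{0\}.$$

We use a standard observation.

$(\ast)$ *If $0\in C\subseteq Z$ and all differences within $C$ have rank at most one, then $C$ lies in some $u\otimes W$ or $W\otimes u$.*

Indeed, any two nonzero elements of $C$ have proportional left factors or proportional right factors. If the right factors are not all proportional, then $C$ contains $u\otimes y$ and $u\otimes y'$ with $y,y'$ independent. Comparing with these two shows that every left factor is proportional to $u$.

**Lemma 3.** The maximal cliques of $G(A)$ are the cosets of $a\otimes W$ and $W\otimes a$ for $a\in A$. Each has $|W|$ nodes, and any two share at most $p$ nodes. Each node lies in $2|A|$ of them and each edge in at most two.

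*Proof.* These cosets are cliques of equal size, so it suffices to show that every clique $C$ with at least two nodes lies in one. By translation, transposition and $(\ast)$, assume $0\in C\subseteq u\otimes W$. If $u$ is proportional to an element of $A$, we are done.

Otherwise, every nonzero difference within $C$ has its right factor proportional to an element of $A$. Suppose $C$ contains $u\otimes y$ and $u\otimes y'$ with $y,y'$ independent. Then $y$, $y'$ and $y-y'$ give three distinct, linearly dependent elements of $A$, a contradiction. Hence $C\subseteq W\otimes a$ for some $a\in A$.

Finally, two distinct subspaces of the same kind meet in $0$, and $(a\otimes W)\cap(W\otimes b)=\langle a\otimes b\rangle$. The remaining claims follow. ∎

**Quadratic forms.** Let $Q$ be a nondegenerate quadratic form of minus type on $U=\mathbb F_p^{2m}$, with polar form $B$. It has $p^{2m-1}-(p-1)p^{m-1}$ zeros [17, Section 6.2]. The number of *singular points*, that is, one-dimensional subspaces on which $Q$ vanishes, is therefore

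$$\nu=\frac{(p^m+1)(p^{m-1}-1)}{p-1}.$$

For $u\ne0$, the number of zeros of $Q$ in $u^\perp$ is

$$p^{2m-2}-(p-1)p^{m-1}\ \text{ if }Q(u)=0,\qquad p^{2m-2}\ \text{ if }Q(u)\ne0. \tag{4}$$

In the first case, $u^\perp/\langle u\rangle$ carries a form of minus type. In the second case with $p$ odd, $u^\perp$ is nondegenerate of odd dimension, and the count is again in [17, Section 6.2]. With $p=2$, adding $u$ swaps the two values of $Q$ on $u^\perp$.

We use two choices of parameters.

- **Case I.** Take $p=2$, $m\ge4$, $W=\mathbb F_2\oplus U$ and $A=\{(1,u):Q(u)=0\}$. Let $\pi:W\to U$ be the projection and $w=(1,0)$. Any three elements of $A$ are independent, since they are distinct and nonzero and their sum has first coordinate $1$.
- **Case II.** Take $p\ge5$, $m=2$, $W=U$ and $\pi=\mathrm{id}$. Let $A$ contain one nonzero vector from each singular point, so $|A|=\nu=p^2+1$. Three dependent elements would span a two-dimensional subspace on which $Q$ vanishes. A form of minus type in dimension four has no such subspace.

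**Cited facts.** Let $\Omega=\Omega^-_{2m}(p)$ be the commutator subgroup of the isometry group $O(Q)$. The following hold in both cases; see [15, Chapter 2 and Table 5.2.A] and [16].

- The group $\Omega$ is simple and absolutely irreducible on $U$. By Burnside's theorem, its linear span is $\operatorname{End}(U)$.
- Every proper subgroup of $\Omega$ has index at least $\nu$.
- In Case I, $[O(Q):\Omega]=2$ and $|\Omega|=2^{m(m-1)}(2^m+1)\prod_{i=1}^{m-1}(4^i-1)$. In Case II, $\Omega\cong\mathrm{PSL}_2(p^2)$ has order $p^2(p^4-1)/2$. In particular, $|\Omega|\ge\nu^2$.

Let $\Omega$ act on $W$, fixing $w$ in Case I. We apply Section A.2 with $R=\Omega\times\Omega$ and $Y=\ker(\pi\otimes\pi)$, so that $M=U\otimes U$. For $g\in\mathrm{GL}(U)$, define the functional

$$f_g(v\otimes v')=B(\pi v,\ g\pi v').$$

Fix one $g_0\in\mathrm{GL}(U)$ that maps some singular point to a nonsingular one. Put $\mathbf x=\mathbf x_{f_{\mathrm{id}}}$ and $\mathbf x'=\mathbf x_{f_{g_0}}$.

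**Lemma 4.** In both cases:

(a) One WL iteration separates $\mathbf x$ and $\mathbf x'$.

(b) If a symmetric lift separates $\mathbf x$ and $\mathbf x'$, it has an exposed arc $e$ with $[R:K_e]\ge\nu^2$.

*Proof.* (a) The functional $f_g$ vanishes on $a\otimes W$, or on $W\otimes a$, exactly when $\pi a=0$. So its number of zeros in each of these subspaces does not depend on $g$. By inclusion–exclusion,

$$|D\cap\ker f_g|=\text{const}-(p-1)\,\big|\{(a,b)\in A^2:B(\pi a,g\pi b)=0\}\big|.$$

Pairs involving $w$ are counted for every $g$. The other pairs correspond to pairs of singular points. Their count is the sum, over singular points $\langle u\rangle$, of the number of singular points in $(gu)^\perp$. By (4), this sum is strictly larger for $g_0$ than for the identity. So (3) holds.

(b) Consider a nonzero subspace of $M$ invariant under $\Omega\times1$. It is invariant under $\operatorname{End}(U)\otimes1$, so it contains $U\otimes u$ for some $u\ne0$. No $f_g$ vanishes on such a subspace, since $B$ is nondegenerate. It also follows that $\Omega\times1$ fixes no nonzero vector of $M$. The same statements hold for $1\times\Omega$.

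Next, let $K\le R$ have index less than $\nu^2$. Its two projections to $\Omega$ cannot both be proper. Say the first is onto. Then $K\cap(\Omega\times1)$ is normal in the simple group $\Omega\times1$. If it were trivial, we would have $[R:K]\ge|\Omega|\ge\nu^2$. Thus $K$ contains $\Omega\times1$. Symmetrically, if the second projection is onto, $K$ contains $1\times\Omega$.

Now suppose every exposed arc has $[R:K_e]<\nu^2$. Then Lemma 2 applies, with each $S_e$ equal to one of the two factors. Let $\tau$ be a border cell on an exposed arc $e$. The image of $H_\tau$ in $M$ is nonzero by Lemma 2(a), and it is invariant under $S_e\le K_\tau$. So no $f_g$ vanishes on it. By Lemma 2(b), the lift does not separate $\mathbf x$ and $\mathbf x'$. ∎

### A.4 Proof of Theorem 1

Take $G=G(A)$ in Case I. Then $|W|=s$ and $n=2^{(2m+1)^2}=s^{\log_2s}$. Lemma 3 gives part 1. Write

$$\alpha=|A|=\nu+1=\tfrac s4\,(1-2^{-m}).$$

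Since $m\ge4$,

$$\alpha\ge\tfrac{15}{64}s,\qquad \nu\ge\tfrac{119}{512}s,\qquad N_2=2\alpha ns\le\tfrac12ns^2. \tag{5}$$

By Lemma 4(a), one WL iteration separates $\mathbf x$ and $\mathbf x'$. Let $X$ be a sound lift that separates them. By Lemma 1, we may assume that $X$ is symmetric. By Lemma 4(b), it has an exposed arc $e$ with $[R:K_e]\ge\nu^2$.

We know only that $H_e\subseteq Y=w\otimes W+W\otimes w$, and this subspace is too large for (2) to suffice. We therefore count the orbit of $e$ under a larger group.

**A larger group.** Let $P$ be the group of invertible maps $(\varepsilon,u)\mapsto(\varepsilon,hu+\varepsilon u_0)$, with $h$ linear, that preserve $A$. Over $\mathbb F_2$, a quadratic form is determined by its zeros. So the stabilizer of $w$ is $P_w=O(Q)$.

The group $P$ is transitive on $A$. To see this, let $Q(u_0)=0$. The function $u\mapsto Q(u+u_0)=Q(u)+B(u,u_0)^2$ is a quadratic form with polar form $B$. It has as many zeros as $Q$, so it is also of minus type and is equivalent to $Q$. Hence some $h\in\mathrm{GL}(U)$ satisfies $Q(hu+u_0)=Q(u)$ for all $u$. The corresponding element of $P$ sends $w$ to $(1,u_0)$.

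It follows that $|P\times P|=4\alpha^2|R|$. The group $\Gamma^+=Z\rtimes(P\times P)$ acts on $G$, and hence on $X$. Let $K^+$ be the image in $P\times P$ of the stabilizer of $e$ in $\Gamma^+$. Let $\mathcal O\subseteq A^2$ be the $K^+$-orbit of $(w,w)$.

We have $K^+\cap R=K_e$ and $[P_w\times P_w:R]=4$, so $|K^+|\le4|\mathcal O||K_e|$. Therefore

$$\|X\|\ge|\Gamma^+e|=\frac{n}{|H_e|}\cdot\frac{4\alpha^2|R|}{|K^+|}\ge\frac{n\alpha^2\,[R:K_e]}{|H_e|\,|\mathcal O|}. \tag{6}$$

**Bounding the denominator.** We claim that $|H_e||\mathcal O|\le2s^2$. Since $H_e$ is $K^+$-invariant and lies in $Y$,

$$H_e\subseteq a\otimes W+W\otimes b\qquad\text{for all }(a,b)\in\mathcal O.$$

In particular, its elements have rank at most two. There are three cases.

- *$H_e=0$.* The product is at most $\alpha^2$.
- *$H_e\ne0$ and all its nonzero elements have rank one.* Then $|H_e|\le s$ by $(\ast)$. Fix a nonzero $u\otimes v\in H_e$. For each $(a,b)\in\mathcal O$, it vanishes in $(W/\langle a\rangle)\otimes(W/\langle b\rangle)$, so $a=u$ or $b=v$. Hence $|\mathcal O|\le2\alpha$.
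- *$H_e$ contains an element of rank two.* For each $(a,b)\in\mathcal O$, the vector $a$ lies in its column space and $b$ in its row space. Each of these two-dimensional spaces has at most two vectors with first coordinate $1$. So $|\mathcal O|\le4$, while $|H_e|\le|Y|=s^2/2$.

This proves the claim. Combining it with (5) and (6) gives

$$\|X\|\ge\frac{n\alpha^2\nu^2}{2s^2}\ge\frac12\Big(\frac{15}{64}\cdot\frac{119}{512}\Big)^2ns^2>\frac{ns^2}{700}\ge\frac{N_2}{350}.$$

The upper bounds are (1). ∎

### A.5 Proof of Theorem 2 and Corollary 1

Take $G=G(A)$ in Case II, so $n=p^{16}$ and $k=2\nu$. Lemma 3 gives part 1, and Lemma 4(a) shows that one WL iteration separates $\mathbf x$ and $\mathbf x'$.

Let $X$ be a sound lift that separates them. By Lemma 1, we may assume that it is symmetric. By Lemma 4(b), it has an exposed arc $e$ with $[R:K_e]\ge\nu^2$. Here $Y=0$, so $H_e=0$. Equation (2) gives $\|X\|\ge n\nu^2=nk^2/4$, which proves the theorem.

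For the corollary, the upper bound is Proposition 2. For the lower bound, apply Theorem 2 with the largest prime $p$ such that $2(p^2+1)\le k$. By the prime number theorem, $2(p^2+1)=(1-o(1))k$.

Finally, the graphs of Theorem 2 have $N_1=2\nu n=\Theta(p^{18})$ and $\lambda(G)=\Theta(\nu^2n)=\Theta(p^{20})$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** For $1\le j\le r$ and each set of $j$ maximum cliques with a common node, create a cell labeled $(-1)^{j+1}$. Join it to all their common nodes. This lift is sound and has size $n\sum_{j=1}^r\binom kj$. By inclusion–exclusion, the labels of the cells joined to two distinct nodes sum to $1$ if the nodes are adjacent, and to $0$ otherwise. WL-completeness follows as in Proposition 2.

**The graph.** Put $b=\binom kr\ge2$ and choose a prime $p>\max(k^2,2b)$. Let $Z$ be the space of polynomials of degree at most $r$ over $\mathbb F_p$. Two distinct polynomials are adjacent if they agree at one of the points $1,\dots,k$.

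The sets $\{z:z(i)=y\}$, for $1\le i\le k$ and $y\in\mathbb F_p$, are cliques of size $p^r$. Each node lies in $k$ of them, and each edge in at least one and at most $r$.

These sets are exactly the maximum cliques. Indeed, let $C$ be a clique contained in none of them, and fix $z_0\in C$. For each $i$, choose $z_i\in C$ with $z_i(i)\ne z_0(i)$. Every $z\in C$ agrees with $z_0$ at some point $i$, and then with $z_i$ at some point $j\ne i$. Hence $|C|\le k^2p^{r-1}<p^r$.

For $I\subseteq\{1,\dots,k\}$, let $Z_I$ be the subspace of polynomials vanishing on $I$. The subspaces $Z_I$ with $|I|=r$ are $b$ distinct one-dimensional spaces, which we call *axes*.

**Lower bound.** Let $X$ be a sound lift with $\|X\|<nb$. By Lemma 1, we may assume that it is symmetric. Apply Section A.2 with $Y=0$ and with $R=\mathbb F_p^\times$ acting by scalars.

By (2), an exposed arc $e$ has an orbit of size $n[R:K_e]$. So there are fewer than $b$ orbits of exposed arcs, and $[R:K_e]<b<|R|$. Thus $K_e$ is a nontrivial group of scalars, and Lemma 2 applies with $S_e=K_e$.

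The subspace $H_\tau$ is the same for all cells in an orbit, because scalars preserve subspaces. The border cells therefore give fewer than $b$ subspaces $H_\tau$, all nonzero by Lemma 2(a). Choose an axis $Z_T$ that is not among them.

Pick a uniformly random functional vanishing on $Z_T$. It vanishes on a given subspace not contained in $Z_T$ with probability at most $1/p$. Since $2b<p$, some functional $f$ vanishes on $Z_T$, on no other axis, and on none of the subspaces $H_\tau$. In the same way, some $f'$ vanishes on no axis and on none of the subspaces $H_\tau$. Both are nonzero. By Lemma 2(b), $X$ does not separate $\mathbf x_f$ and $\mathbf x_{f'}$.

On the other hand,

$$|D\cap\ker f|=\sum_{1\le|I|\le r}(-1)^{|I|+1}\big(|Z_I\cap\ker f|-1\big),$$

and likewise for $f'$. Since $k>r$, every $Z_I$ in this sum with $I\ne T$ contains an axis other than $Z_T$. Both functionals are nonzero on such a $Z_I$, so the corresponding terms agree. The terms for $I=T$ differ by $p-1$. Hence (3) holds, and $X$ is not WL-complete. ∎
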